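\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RSD}{\mathrm{RSD}}
\newcommand{\RQC}{\mathrm{RQC}}
\newcommand{\Rcvr}{\mathrm{Rcvr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KLR}{R_{\mathrm{KL}}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\vSTAT}{\mathrm{vSTAT}}
\newcommand{\val}[1]{\langle #1\rangle}

\title{The Optimal Overhead in the General Characterization\\ of the Statistical Query Complexity}
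\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman (2017) showed that the statistical query (SQ) complexity of any search problem over a class of distributions $\D$ is determined by its randomized statistical dimension, up to a multiplicative overhead. At tolerance $\tau$ the overhead is $\tilde O(\KLR/\tau^2)$ for the standard oracle and $\tilde O(\KLR/\tau^4)$ for the variance-sensitive oracle, where $\KLR$ is the KL radius of $\D$. He asked when it can be avoided.

We show that for both oracles the overhead is at most a constant times the sequential fat-shattering dimension $L$ of $\D$, if the tolerance is reduced by an absolute constant factor. The dimension $L$ is at most $\min\{\log|\D|,\,O(\KLR/\tau^2)\}$ and can be arbitrarily smaller than both terms. With the same tolerance as in Feldman's theorem we get overhead $O(\KLR/\tau^2)$ for both oracles. These bounds are optimal up to constant factors in the worst case. Moreover, \emph{every} class $\D$ admits a problem whose overhead is $L$, up to logarithmic factors and a constant change of scale.

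The main tool is a dimension-free theorem of Helly type: if every three entries of a table of answers to statistical queries nearly agree with some distribution, then the whole table nearly agrees with one distribution. For the variance-sensitive oracle this rests on a square-root version of the Kalton--Roberts theorem, which we prove.
\end{abstract}

\section{Introduction}
A statistical query algorithm learns about an unknown distribution $D$ on a domain $X$ only through approximate expectations. In the model of Kearns \cite{Kea98}, it submits a function $\phi:X\to[-1,1]$ to the oracle $\STAT(\tau)$ and gets the mean of $\phi$ with additive error at most $\tau$. The oracle $\VSTAT(n)$ of \cite{FGR17} is more accurate on functions with small mean, as an average of $n$ samples would be. Up to constants it is equivalent to the oracle $\vSTAT(\tau)$ with $\tau=1/\sqrt n$, which estimates the square root of the mean of a $[0,1]$-valued function within $\tau$ \cite{Fel17}.

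Lower bounds in these models usually follow one pattern. One picks a reference distribution $D_0$ and shows that no query tells many of the possible inputs apart from $D_0$. In this paper we determine how much this method can lose.

\subsection{Prior work}
The first dimension that captures SQ complexity is due to Blum et al.\ \cite{BFJ94} and concerns weak learning under a fixed distribution. Feldman et al.\ \cite{FGR17} extended the lower bound technique to arbitrary search problems $\Z$ over a class $\D$ of distributions. Feldman \cite{Fel17} then defined the randomized statistical dimension $d=\RSD(\Z,\tau,\alpha)$ and proved that it also gives upper bounds. Write $\RQC(\Z,\cO,\beta)$ for the number of queries to an oracle $\cO$ needed to solve $\Z$ with probability $\beta$. With $d$ defined relative to the oracle in question, his main theorem says that $(\beta-\alpha)d$ queries of tolerance $\tau$ are necessary for success probability $\beta>\alpha$, and that
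\begin{align}
\RQC(\Z,\STAT(\tau/3),\alpha-\delta)&=O\Big(d\cdot\frac{\KLR(\D)}{\tau^2}\cdot\log\frac{\KLR(\D)}{\tau\delta}\Big),\label{eq:old1}\\
\RQC(\Z,\vSTAT(\tau/3),\alpha-\delta)&=O\Big(d\cdot\frac{\KLR(\D)}{\tau^4}\cdot\log\frac{\KLR(\D)}{\tau\delta}\Big).\label{eq:old2}
\end{align}
We call the factor that multiplies $d$, for constant $\delta$, the \emph{overhead}. The concluding section of \cite{Fel17} asks for which problems the overhead $\KLR(\D)/\tau^2$ can be avoided. We know of no later improvement of \eqref{eq:old1} or \eqref{eq:old2}.

Smaller overheads are known for other parameters, in which the reference is a rule for answering queries and need not come from a distribution. For membership queries, Moshkov \cite{Mos83} and Heged\H{u}s \cite{Heg95} bound the complexity of learning a class of size $N$ by $O(k\log N/\log k)$, where $k$ is the extended teaching dimension. Balc\'azar et al.\ \cite{BCG07} use such \emph{answering schemes} for general query protocols, including SQ learning. Chase and Freitag \cite{CF20} bound the number of equivalence and membership queries by the Littlestone dimension times the consistency dimension.

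Closest to our setting, Chen and Rakhlin \cite{CR25} give a decision-estimation coefficient for query-based learning, with an upper bound that carries a factor $\log|\D|$. They show that at a reference distribution their coefficient is equivalent to Feldman's dimension. Their upper bound, however, takes a supremum over randomized rules for answering queries. The main step in our proof is to show that references that are distributions suffice.

\subsection{Overview of results}
All statements below hold for both $\cO=\STAT$ and $\cO=\vSTAT$, and $d=\RSD(\Z,\tau,\alpha)$ is Feldman's dimension, unchanged.

\paragraph{General search problems:}
Let $L(\D,\gamma)$ be the sequential fat-shattering dimension of $\D$ at scale $\gamma$, where each distribution is viewed as a function on queries (Def.~\ref{def:L}). Our main result (Thm.~\ref{thm:main}) is that for an absolute constant $c>0$,
\[
\RQC\big(\Z,\cO(c\tau),\alpha(1-\delta)\big)=O\left(d\cdot\min\Big\{L(\D,c\tau),\ \frac{\log|\D|}{\log(d+1)}\Big\}\cdot\ln\frac e\delta\right).
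\]
For both oracles $L(\D,\gamma)\le 2\KLR(\D)/\gamma^2$ (Lem.~\ref{lem:L}), so this overhead is always $O(\KLR(\D)/\tau^2)$. Unlike the overheads in \eqref{eq:old1} and \eqref{eq:old2}, it stays bounded as $\tau\to0$. It can also stay bounded while $\KLR(\D)\to\infty$ (Remark~\ref{rem:cover}).

\paragraph{$\VSTAT$:}
Our constant $c$ is very small, so we also prove a bound that keeps the tolerance of \cite{Fel17} (Thm.~\ref{thm:kl}):
\[
\RQC\big(\Z,\cO(\tau/3),\alpha(1-\delta)\big)\le 72\cdot\frac{\KLR(\D)}{\tau^2}\cdot\Big\lceil d\ln\frac e\delta\Big\rceil .
\]
This removes a logarithmic factor from \eqref{eq:old1}, and a further factor $1/\tau^2$ from \eqref{eq:old2}. For $\VSTAT(n)$ the overhead drops from $\tilde O(n^2\KLR)$ to $O(n\KLR)$.

\paragraph{From answering schemes to distributions:}
The algorithm in \cite{Fel17} predicts the oracle's answers by multiplicative weights. Its predictions therefore come from a distribution, as the definition of $\RSD$ requires. We use Littlestone's standard optimal algorithm \cite{Lit88}, whose predictions need not resemble any distribution. We show that either three queries refute the predictions, or all predictions are close to the values of one distribution (Thm.~\ref{thm:helly}). For $\STAT$ we deduce this from the theorem of Kalton and Roberts on nearly additive set functions \cite{KR83}. For $\vSTAT$ we prove a version of their theorem in which the error on a set scales with the square root of its mass (Lem.~\ref{lem:sqrtKR}).

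\paragraph{Optimality:}
For \emph{every} class $\D$, with $n=L(\D,2\tau)$ sufficiently large, there is a problem over $\D$ that has dimension $O(\log n)$ and needs $\Omega(n/\log(2+1/t))$ queries of tolerance $t$, for every $t\le1$ (Thm.~\ref{thm:every}). Thus $L$ determines the largest overhead among problems over $\D$, up to two logarithmic factors and a constant change of scale. This answers Feldman's question at the level of input classes. We also show that each of the products $dL$, $d\KLR/\tau^2$ and $d\log|\D|/\log d$ is attained up to a constant factor (Thm.~\ref{thm:product}).

\subsection{Applications}
For recovery problems, such as planted bi-clique, we get a characterization that is tight up to a square and a factor $\log(1/\tau)$, and does not involve the domain (Cor.~\ref{cor:recovery}). Our bounds also hold for the simpler dimension that \cite{Fel17} defines for verifiable search and PAC learning (Cor.~\ref{cor:verify}).

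\section{Preliminaries}
We write $S^X$ for the set of distributions on $X$ and $D[\phi]=\sum_xD(x)\phi(x)$. The latter notation is also used for signed measures. The logarithm $\log$ is binary, and $\KL$ is measured in nats. As in the upper bounds \eqref{eq:old1} and \eqref{eq:old2}, the domain $X$ and the class $\D\subseteq S^X$ are finite.

\subsection{Problems over distributions}
A \emph{search problem} $\Z$ assigns to each $D\in\D$ a non-empty set $\Z(D)\subseteq\F$ of valid solutions. An algorithm with oracle access to an unknown $D\in\D$ has to output a member of $\Z(D)$. The KL radius of $\D$ is $\KLR(\D)=\min_{D_0\in S^X}\max_{D\in\D}\KL(D\|D_0)$.

\subsection{Statistical queries}
We treat the two oracles together. Let $\Phi=[0,1]^X$ be the set of queries, fix one of the functions
\[
g(p)=2p\quad\text{(the $\STAT$ case)},\qquad g(p)=\sqrt p\quad\text{(the $\vSTAT$ case)},
\]
and write $D\val\phi=g(D[\phi])$.

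\begin{defn}
On input distribution $D$ and query $\phi\in\Phi$, the oracle $\cO(\tau)$ returns some real $v$ with $|v-D\val\phi|\le\tau$.
\end{defn}

In the first case this is $\STAT(\tau)$, after the change of query $\phi\mapsto2\phi-1$. In the second it is $\vSTAT(\tau)$, with the square root of the answer reported. Answers may be chosen adversarially, as a function of the interaction so far. We say that $\phi$ \emph{$\tau$-separates} $D$ from $D_0$ if $|D\val\phi-D_0\val\phi|>\tau$.

\subsection{Two dimensions}
\begin{defn}[\cite{Fel17}]
For non-empty $\D'\subseteq\D$, let $\Rcvr(\D',D_0,\tau)$ be the least $d$ for which there is a probability measure $\cQ$ on $\Phi$ such that each $D\in\D'$ is $\tau$-separated from $D_0$ by $\phi\sim\cQ$ with probability at least $1/d$. For $\D'=\emptyset$ set it to $0$. The \textbf{randomized statistical dimension} of $\Z$ is
\[
\RSD(\Z,\tau,\alpha)=\sup_{D_0\in S^X}\ \inf_{\cP\in S^\F}\ \Rcvr\big(\{D\in\D:\cP(\Z(D))<\alpha\},D_0,\tau\big).
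\]
\end{defn}

In \cite{Fel17} the two cases are denoted $\RSD_{\kappa_1}$ and $\RSD_{\kappa_v}$. They are defined there in a dual form, which is shown to equal this one. Since $\D$ is finite, the infimum is attained. Hence if $\RSD(\Z,\tau,\alpha)\le d$ with $1\le d<\infty$, then for every $D_0\in S^X$ there are $\cP$ and $\cQ$ such that for all $D\in\D$,
\begin{equation}\label{eq:rsd}
\cP(\Z(D))<\alpha\quad\Longrightarrow\quad\Pr_{\phi\sim\cQ}\big[\,|D\val\phi-D_0\val\phi|>\tau\,\big]\ge1/d .
\end{equation}
The restriction $d\ge1$ is harmless: the only smaller value of the dimension is $0$, and then no queries are needed.

The second dimension is the scale-sensitive Littlestone dimension \cite{Lit88,RST15} of the functions $\phi\mapsto D\val\phi$.

\begin{defn}\label{def:L}
A \emph{query tree} is a complete binary tree in which each internal node $u$ carries a query $\phi_u$ and a threshold $\theta_u$. The \emph{margin} of a distribution $D$ is $D\val{\phi_u}-\theta_u$ on the right edge out of $u$, and $\theta_u-D\val{\phi_u}$ on the left edge. A set $V$ of distributions \emph{$\gamma$-shatters} the tree if for every leaf $y$ some $D_y\in V$ has margin greater than $\gamma$ on every edge of the path to $y$. The \textbf{sequential fat-shattering dimension} $L(V,\gamma)$ is the largest depth of such a tree, and $L(\emptyset,\gamma)=-1$.
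\end{defn}

\section{Characterization in terms of the KL radius}
We begin with the bound that keeps the original tolerance. It also introduces the form shared by all our algorithms.

\subsection{Algorithms that run in phases}
\begin{defn}
A \emph{$(T,d,\alpha)$-procedure} for $\Z$ runs in phases. At the start of a phase it chooses measures $\cP$ on $\F$ and $\cQ$ on $\Phi$. It then repeatedly draws a fresh $\phi\sim\cQ$, asks it, and decides whether to end the phase. For every input $D\in\D$ and all valid answers we require:
\begin{enumerate}
\item[(a)] At most $T$ phases end.
\item[(b)] If $\cP(\Z(D))<\alpha$, in which case the phase is called \emph{bad}, then each draw ends the phase with probability at least $1/d$, conditioned on the past.
\end{enumerate}
\end{defn}

Stopping at the first long phase, as in \cite{Fel17}, costs a factor $\log T$ through a union bound. We avoid this by selecting a phase at random.

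\begin{lem}\label{lem:phases}
If $\Z$ has a $(T,d,\alpha)$-procedure with oracle $\cO$, then for every $\delta\in(0,1)$,
\[
\RQC(\Z,\cO,\alpha(1-\delta))\le4T\lceil d\ln(e/\delta)\rceil .
\]
\end{lem}
\begin{proof}
We may round $T$ down to an integer. If $T=0$, the first phase cannot be bad, and we output a sample from its $\cP$ without asking queries.

Otherwise let $k=\lceil d\ln(e/\delta)\rceil$ and run the procedure for $2k(T+1)\le4kT$ draws. Let $n_i$ be the number of draws in phase $i$, and let $w_i=\max\{n_i-k,0\}$. There are at most $T+1$ phases, so $\sum_iw_i\ge k(T+1)$. Select a phase with probability proportional to $w_i$, and output a sample from its $\cP$.

Condition on the history up to the start of phase $i$, and suppose that the phase is bad. By (b), $\Pr[n_i>j]\le(1-1/d)^j$, so $\mathbb E[w_i]\le\sum_{j\ge k}(1-1/d)^j\le d\delta$. The selected phase is therefore bad with probability at most $(T+1)d\delta/(k(T+1))\le\delta$. When it is not bad, the output is valid with probability at least $\alpha$.
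\end{proof}

\subsection{The upper bound}
The factor $\tau^{-4}$ in \eqref{eq:old2} comes from using one fixed step size in multiplicative weights. We replace that step with an exact entropy projection, a standard device in boosting \cite{KW99}.

\begin{lem}\label{lem:project}
Let $D_0\in S^X$, let $\phi\in\Phi$, and let $I$ be a closed interval or half-line at distance at least $\gamma$ from $D_0\val\phi$. There is $D_1\in S^X$ such that
\[
\KL(D\|D_1)\le\KL(D\|D_0)-\gamma^2/2
\]
for every $D\in S^X$ with $D\val\phi\in I$ and $\KL(D\|D_0)<\infty$.
\end{lem}
\begin{proof}
Assume that some such $D$ exists. The set $E=\{D':D'\val\phi\in I\}$ is compact and convex, because $g$ is continuous and increasing. Let $D_1$ minimize $\KL(\cdot\|D_0)$ over $E$. Csisz\'ar's Pythagorean inequality \cite{Csi75} states that $\KL(D\|D_0)\ge\KL(D\|D_1)+\KL(D_1\|D_0)$ for all $D\in E$. It remains to bound the last term from below. In the $\STAT$ case, Pinsker's inequality gives
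\[
\gamma\le2\,|D_1[\phi]-D_0[\phi]|\le\|D_1-D_0\|_1\le\sqrt{2\KL(D_1\|D_0)} .
\]
In the $\vSTAT$ case $D\val\phi=\|\sqrt{\phi D}\|_2$. The triangle inequality and the standard comparison of the Hellinger distance with $\KL$ give
\[
\gamma\le\big\|\sqrt\phi\,(\sqrt{D_1}-\sqrt{D_0})\big\|_2\le\big\|\sqrt{D_1}-\sqrt{D_0}\big\|_2\le\sqrt{\KL(D_1\|D_0)} .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:kl}
Let $\RSD(\Z,\tau,\alpha)\le d$ with $d\ge1$. For every $t\in(0,\tau/2)$ and $\delta\in(0,1)$,
\[
\RQC\big(\Z,\cO(t),\alpha(1-\delta)\big)\le\frac{8\KLR(\D)}{(\tau-2t)^2}\cdot\lceil d\ln(e/\delta)\rceil .
\]
\end{thm}
\begin{proof}
We maintain a reference $D_0$, initially a minimizer in the definition of $\KLR(\D)$. Each phase uses the measures given by \eqref{eq:rsd} for the current $D_0$. It ends when the answer $v$ to a query $\phi$ satisfies $|v-D_0\val\phi|>\tau-t$. This happens whenever $\phi$ $\tau$-separates the input $D$ from $D_0$, so (b) holds.

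When a phase ends, we replace $D_0$ using Lemma~\ref{lem:project} with $I=[v-t,v+t]$ and $\gamma=\tau-2t$. Since $D\val\phi\in I$, the quantity $\KL(D\|D_0)$ drops by at least $\gamma^2/2$. It starts at most $\KLR(\D)$ and is non-negative, so (a) holds with $T=2\KLR(\D)/\gamma^2$. Now apply Lemma~\ref{lem:phases}.
\end{proof}

The same projection relates the KL radius to $L$.

\begin{lem}\label{lem:L}
For every $\gamma>0$, $\ L(\D,\gamma)\le\min\{\log|\D|,\ 2\KLR(\D)/\gamma^2\}$.
\end{lem}
\begin{proof}
The distributions $D_y$ at the leaves of a shattered tree are distinct, which gives the first bound. For the second, start at the root with a minimizer $D_0$ in the definition of $\KLR(\D)$. At each node, follow an edge on which the current $D_0$ has margin at most $0$. Update $D_0$ by Lemma~\ref{lem:project}, with $I$ the half-line of values that give margin at least $\gamma$ on this edge. If $y$ is the leaf reached, then $\KL(D_y\|D_0)$ has dropped by at least $\gamma^2/2$ at every step.
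\end{proof}

\section{From answering schemes to distributions}
An \emph{answering scheme} is an arbitrary function $m:\Phi\to[0,1]$, thought of as a table of predicted means. We write $m\val\phi=g(m(\phi))$. A distribution $D$ is \emph{$\eps$-consistent} with $m$ on a set of queries if $|D\val\phi-m\val\phi|\le\eps$ for every $\phi$ in the set. In this section we prove the following.

\begin{thm}\label{thm:helly}
There is an absolute constant $K$ with the following property. Let $m$ be an answering scheme and $\eps>0$. Suppose that on every set of at most three queries some distribution is $\eps$-consistent with $m$. Then some $D_0\in S^X$ is $K\eps$-consistent with $m$ on all of $\Phi$.
\end{thm}

\subsection{Nearly additive set functions}
Let $\Omega$ be a finite set. A function $h:2^\Omega\to\mathbb R$ is \emph{$\Delta$-additive} if $h(\emptyset)=0$ and $|h(A\cup B)-h(A)-h(B)|\le\Delta$ for all disjoint $A,B$.

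\begin{thm}[Kalton and Roberts \cite{KR83}]\label{thm:KR}
If $h$ is $\Delta$-additive, then there is a signed measure $\nu$ on $\Omega$ with $|h(A)-\nu(A)|\le45\Delta$ for all $A\subseteq\Omega$.
\end{thm}

Better constants are known \cite{HK26}; we only need that the constant does not depend on $\Omega$. For $\vSTAT$ we need a smaller error on sets of small mass, and we obtain it one scale at a time. At each scale the sets with large error can be confined to one light set, on which we apply Theorem~\ref{thm:KR} again.

\begin{lem}\label{lem:sqrtKR}
Let $\eta\in(0,1]$, and let $h:2^\Omega\to[0,1]$ satisfy $h(\emptyset)=0$ and
\[
\Big|\sqrt{h(A\cup B)}-\sqrt{h(A)+h(B)}\Big|\le\eta\qquad\text{for all disjoint }A,B .
\]
Then there is a signed measure $\nu$ with $|h(A)-\nu(A)|\le10^8\,\eta\,\big(\sqrt{h(A)}+\eta\big)$ for all $A\subseteq\Omega$.
\end{lem}
\begin{proof}
Put $s=\sqrt h$. The hypothesis has three consequences:
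\begin{align}
s(A)&\le s(B)+\eta&&\text{if }A\subseteq B,\label{eq:mono}\\
|h(A\cup B)-h(A)-h(B)|&\le\eta\,\big(2s(A\cup B)+\eta\big)&&\text{if $A,B$ are disjoint},\label{eq:defect}\\
s(A_1\cup\dots\cup A_k)&\le\big(\textstyle\sum_ih(A_i)\big)^{1/2}+k\eta&&\text{if the $A_i$ are pairwise disjoint}.\label{eq:union}
\end{align}
The first two are immediate. The third follows by induction, since $x\mapsto\sqrt{x^2+b}$ is increasing and $1$-Lipschitz on $[0,\infty)$ for $b\ge0$.

Let $C=10^4$ and $\sigma_j=50^{-j}$. Let $J$ be the largest $j\ge0$ with $\sigma_j\ge50\eta$, or $0$ if there is none. We construct signed measures $\nu_0,\dots,\nu_J$ such that
\begin{align}
|h(A)-\nu_j(A)|&\le C\eta\sigma_j&&\text{whenever }s(A)\le\sigma_j,\label{eq:inv1}\\
|\nu_{j+1}(A)-\nu_j(A)|&\le2C\eta\sigma_j&&\text{for all }A\text{ and }j<J.\label{eq:inv2}
\end{align}
By \eqref{eq:defect}, $h$ is $3\eta$-additive, so Theorem~\ref{thm:KR} provides $\nu_0$.

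Suppose that $\nu_j$ is given and $j<J$. Write $\sigma=\sigma_{j+1}$, so that $\sigma_j=50\sigma$ and $\eta\le\sigma/50$, and let $r=h-\nu_j$. Call a set $A$ \emph{deviant} if $s(A)\le2\sigma$ and $|r(A)|>C\eta\sigma/2$. Deviant sets are non-empty.

Let $U$ be a union of at most $400$ pairwise disjoint deviant sets. By \eqref{eq:union}, $s(U)\le40\sigma+400\eta\le48\sigma$. By \eqref{eq:mono}, every $A\subseteq U$ has $s(A)\le49\sigma$. Hence, by \eqref{eq:inv1} and \eqref{eq:defect},
\begin{equation}\label{eq:onU}
|r(A)|\le50C\eta\sigma\text{ for all }A\subseteq U,\qquad\text{and $h$ is $100\eta\sigma$-additive on $2^U$.}
\end{equation}
Suppose there were $200$ pairwise disjoint deviant sets on which $r$ has the same sign. Their union $U$ would satisfy
\[
|r(U)|>200\cdot C\eta\sigma/2-200\cdot100\eta\sigma=98C\eta\sigma,
\]
contradicting \eqref{eq:onU}. So a maximal family of pairwise disjoint deviant sets has fewer than $400$ members. Let $S$ be the union of such a family. Then \eqref{eq:onU} holds for $U=S$, and no subset of $\Omega\setminus S$ is deviant.

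By Theorem~\ref{thm:KR} there is a signed measure $\lambda$ on $S$ with $|h(A)-\lambda(A)|\le4500\eta\sigma$ for all $A\subseteq S$. Define
\[
\nu_{j+1}(A)=\lambda(A\cap S)+\nu_j(A\setminus S).
\]
For every $A$ we have $|\nu_{j+1}(A)-\nu_j(A)|=|\lambda(A\cap S)-\nu_j(A\cap S)|\le4500\eta\sigma+50C\eta\sigma$, which gives \eqref{eq:inv2}. If $s(A)\le\sigma$, then $s(A\setminus S)\le2\sigma$ by \eqref{eq:mono}, and $A\setminus S$ is not deviant. Using \eqref{eq:defect} to split $A$ along $S$, we get
\[
|h(A)-\nu_{j+1}(A)|\le3\eta\sigma+4500\eta\sigma+C\eta\sigma/2\le C\eta\sigma .
\]
This is \eqref{eq:inv1} for $j+1$, and completes the construction.

Finally let $\nu=\nu_J$. Given $A$, let $j\le J$ be the largest index with $s(A)\le\sigma_j$. By \eqref{eq:inv1} and \eqref{eq:inv2},
\[
|h(A)-\nu(A)|\le C\eta\sigma_j+2C\eta\sum_{i\ge j}\sigma_i\le4C\eta\sigma_j .
\]
If $j<J$ then $\sigma_j<50\,s(A)$, and if $j=J$ then $\sigma_j<2500\eta$. The claim follows in both cases.
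\end{proof}

\subsection{Proof of Theorem \ref{thm:helly}}
Below, $C_1,C_2,C_3$ are absolute constants that are at least $1$. All values $D\val\phi$ and $m\val\phi$ lie in $[0,2]$, so by enlarging $K$ we may assume that $\eps$ is below any fixed absolute constant. We may also assume that $m(0)=0$ and $m(1)=1$ for the two constant queries. Indeed, every distribution has these means, so resetting the two entries preserves the hypothesis and changes $m\val\cdot$ by at most $\eps$.

\paragraph{A signed measure.}
Choose an integer $M$ such that $|g(p)-g(p')|\le\eps$ whenever $|p-p'|\le1/M$. A \emph{grid query} is a query whose values are multiples of $1/M$. Let $\Omega=X\times\{1,\dots,M\}$. For $A\subseteq\Omega$ put $\phi_A(x)=|\{i:(x,i)\in A\}|/M$ and $h(A)=m(\phi_A)$.

If $A$ and $B$ are disjoint, then $\phi_{A\cup B}=\phi_A+\phi_B$, and some $D$ is $\eps$-consistent with $m$ on these three queries. In the $\STAT$ case it follows that $h$ is $(3\eps/2)$-additive. In the $\vSTAT$ case, $D\val{\phi_{A\cup B}}$ is the Euclidean norm of the vector $(D\val{\phi_A},D\val{\phi_B})$. It is therefore within $\sqrt2\,\eps$ of $\sqrt{h(A)+h(B)}$, and Lemma~\ref{lem:sqrtKR} applies with $\eta=3\eps$.

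Set $\omega(p)=1$ in the first case and $\omega(p)=\sqrt p+\eps$ in the second. By Theorem~\ref{thm:KR} or Lemma~\ref{lem:sqrtKR}, there is a signed measure $\nu$ with $|\nu(A)-h(A)|\le C_1\eps\,\omega(h(A))$ for all $A$. Let $\mu(x)=\sum_i\nu(\{(x,i)\})$. For a grid query $\phi$, choose $A$ uniformly among the sets with $\phi_A=\phi$. Each point $(x,i)$ lies in $A$ with probability $\phi(x)$, so $\mathbb E[\nu(A)]=\mu[\phi]$. Hence
\begin{equation}\label{eq:signed}
|\mu[\phi]-m(\phi)|\le C_1\eps\,\omega(m(\phi))\qquad\text{for every grid query }\phi .
\end{equation}

\paragraph{A distribution.}
Let $\chi$ be the indicator of $\{x:\mu(x)<0\}$ and let $p=m(\chi)$. By \eqref{eq:signed}, the negative part of $\mu$ has mass $-\mu[\chi]\le C_1\eps\,\omega(p)-p$. This is at most $C_1\eps$ in the $\STAT$ case, and at most $(C_1+C_1^2/4)\eps^2$ in the $\vSTAT$ case. So \eqref{eq:signed} holds for the positive part $\mu^+$, with a larger constant $C_2$.

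The query $\phi=1$ shows that $z=\mu^+[1]$ satisfies $|z-1|\le2C_2\eps\le1/2$. Define $D_0=\mu^+/z$. Since $p\le\omega(p)$ on $[0,1]$, every grid query satisfies
\[
|D_0[\phi]-m(\phi)|\le2\big(|\mu^+[\phi]-m(\phi)|+|z-1|\,m(\phi)\big)\le C_3\eps\,\omega(m(\phi)).
\]
We claim that $\xi=|D_0\val\phi-m\val\phi|$ is at most $2C_3\eps$. This is immediate in the $\STAT$ case. In the $\vSTAT$ case we may assume that $\xi>\eps$, and then the claim follows from
\[
\xi\cdot\max\{\xi,\sqrt{m(\phi)}\}\le\xi\big(\sqrt{D_0[\phi]}+\sqrt{m(\phi)}\big)=|D_0[\phi]-m(\phi)|\le2C_3\eps\max\{\xi,\sqrt{m(\phi)}\}.
\]

\paragraph{All queries.}
Given $\phi\in\Phi$, take a grid query $\phi'$ with $\|\phi-\phi'\|_\infty\le1/M$. Every distribution $D$ has $|D\val\phi-D\val{\phi'}|\le\eps$. Applying this to a distribution that is $\eps$-consistent with $m$ on $\{\phi,\phi'\}$ gives $|m\val\phi-m\val{\phi'}|\le3\eps$. Applying it to $D_0$ then gives $|D_0\val\phi-m\val\phi|\le(2C_3+4)\eps$. \qed

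\section{Characterization for general search problems}
Theorem~\ref{thm:helly} extends the guarantee \eqref{eq:rsd} from distributions to all answering schemes.

\begin{lem}\label{lem:scheme}
Let $\RSD(\Z,\tau,\alpha)\le d$ with $d\ge1$, and let $\eps=\tau/(K+1)$. For every answering scheme $m$ there are $\cP$ and $\cQ$ such that for all $D\in\D$,
\[
\cP(\Z(D))<\alpha\quad\Longrightarrow\quad\Pr_{\phi\sim\cQ}\big[\,|D\val\phi-m\val\phi|>\eps\,\big]\ge\frac1{3d}.
\]
\end{lem}
\begin{proof}
Suppose that there is a set of at most three queries on which no distribution is $\eps$-consistent with $m$. Then take $\cQ$ uniform on this set and $\cP$ arbitrary. Otherwise take $D_0$ from Theorem~\ref{thm:helly}, and take $\cP,\cQ$ from \eqref{eq:rsd}. If $\phi$ $\tau$-separates $D$ from $D_0$, then $|D\val\phi-m\val\phi|>\tau-K\eps=\eps$.
\end{proof}

We can now prove the main result. Its first bound uses the potential of Littlestone's algorithm \cite{Lit88}, as \cite{CF20} does for equivalence queries. Its second bound uses the greedy splitting idea of \cite{Mos83,Heg95}.

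\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for both oracles. Let $\Z$ be a search problem over $\D$, let $\RSD(\Z,\tau,\alpha)\le d$ with $d\ge1$, and let $\delta\in(0,1)$. Then
\begin{align}
\RQC\big(\Z,\cO(c\tau),\alpha(1-\delta)\big)&\le4\,L(\D,c\tau)\cdot\lceil3d\ln(e/\delta)\rceil\quad\text{and}\label{eq:main1}\\
\RQC\big(\Z,\cO(c\tau),\alpha(1-\delta)\big)&=O\Big(\frac{\log|\D|}{\log(d+1)}\cdot d\ln(e/\delta)\Big).\label{eq:main2}
\end{align}
\end{thm}
\begin{proof}
Let $c=1/(6K+6)$ and $t=c\tau$, so that $\eps=6t$ in Lemma~\ref{lem:scheme}. We maintain a set $V\subseteq\D$ that contains the input $D$, starting from $V=\D$. For a query $\phi$ and a real $v$ let
\[
V_{\phi,v}=\{D'\in V:|D'\val\phi-v|\le t\}.
\]
At the start of a phase we choose, for every $\phi$, a value $v_\phi$ with $V_{\phi,v_\phi}\neq\emptyset$; the rule is given below. We set $m(\phi)=D'[\phi]$ for some $D'\in V_{\phi,v_\phi}$, so that $|m\val\phi-v_\phi|\le t$. The phase uses the measures that Lemma~\ref{lem:scheme} gives for $m$. It ends when the answer $v$ to a query $\phi$ satisfies $|v-v_\phi|>4t$. We then replace $V$ by $V_{\phi,v}$, which still contains $D$.

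If $|D\val\phi-m\val\phi|>6t$, then every valid answer to $\phi$ ends the phase. So (b) holds with $3d$ in place of $d$. By Lemma~\ref{lem:phases}, it remains to choose the $v_\phi$ and to bound the number of phases that end.

For \eqref{eq:main1}, let $v_\phi$ maximize $L(V_{\phi,v},t)$ over $v$. We claim that $|v-v_\phi|>4t$ implies $L(V_{\phi,v},t)<L(V,t)$. Otherwise both $V_{\phi,v}$ and $V_{\phi,v_\phi}$ would $t$-shatter trees of depth $L(V,t)$. Join these trees under a root with query $\phi$ and threshold $(v+v_\phi)/2$. The members of the two sets lie on opposite sides of the threshold, at distance greater than $t$ from it. Thus $V$ would $t$-shatter a tree of depth $L(V,t)+1$, a contradiction. Since $V$ is never empty, at most $L(\D,t)$ phases end.

For \eqref{eq:main2}, let $b=\sqrt{d+3}\ge2$. Before each phase we do the following for as long as possible. If some query $\phi$ has $|V_{\phi,v}|\le(1-1/b)|V|$ for all $v$, we ask it and replace $V$ by $V_{\phi,v}$, where $v$ is the answer. Over the whole run this adds at most $b\ln|\D|$ queries, which is within the claimed bound. When no such query is left, we can choose each $v_\phi$ so that $|V_{\phi,v_\phi}|>(1-1/b)|V|$. If $|v-v_\phi|>4t$, then $V_{\phi,v}$ is disjoint from $V_{\phi,v_\phi}$ and has fewer than $|V|/b$ members. So at most $\log|\D|/\log b$ phases end.
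\end{proof}

\begin{remark}\label{rem:cover}
Unlike $\KLR$ and $|\D|$, the dimension $L$ is stable under small perturbations. Suppose that each $D'\in\D'$ has some $D\in\D$ from which no query $(\gamma/2)$-separates it. Then $L(\D',\gamma)\le L(\D,\gamma/2)$, directly from the definition. For example, let $\gamma\le1$ and add $N$ new points to the domain. Let $\D'$ consist of all mixtures of a member of $\D$ with a point mass, of weight $\gamma^2/4$, on a new point. Then $L(\D',\gamma)$ is bounded independently of $N$, while $\KLR(\D')\ge(\gamma^2/4)\ln N$.
\end{remark}

\section{Optimality of the overhead}
In the problems constructed below the dimension is small even for $\alpha=1$. It is then small for every $\alpha$, since $\RSD$ is non-decreasing in $\alpha$.

\subsection{A lower bound for every class of distributions}
We use the following standard counting argument.

\begin{lem}\label{lem:count}
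If $N$ members of $\D$ have pairwise disjoint sets of valid solutions, then for all $t,\beta\in(0,1]$,
\[
\RQC(\Z,\cO(t),\beta)\ge\log(\beta N)/\log(2+1/t).
\]
\end{lem}
\begin{proof}
Let the oracle round $D\val\phi\in[0,2]$ to the nearest multiple of $2t$. There are at most $2+1/t$ possible answers. With its coins fixed, a $q$-query algorithm has at most $(2+1/t)^q$ outputs, and each is valid for at most one of the $N$ inputs. Averaging over the coins gives $\beta N\le(2+1/t)^q$.
\end{proof}

By this lemma, identifying a leaf of a shattered tree takes many queries. The dimension of that problem may be large too. To reduce it, we prune the tree so that a distribution that has left a path keeps disagreeing with that path. This is the distance property of Schulman's tree codes \cite{Sch96}.

\begin{thm}\label{thm:every}
Let $\D$ be any class, let $\tau>0$, and let $n=L(\D,2\tau)\ge2$. There is a search problem $\Z$ over $\D$ such that $\RSD(\Z,\tau,1)=O(\log n)$ and, for all $t,\beta\in(0,1]$,
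\[
\RQC(\Z,\cO(t),\beta)\ge\frac{n/12-\log(2/\beta)}{\log(2+1/t)} .
\]
\end{thm}
\begin{proof}
Fix a $2\tau$-shattered tree of depth $n$, with distributions $D_y$ at its leaves, and let $\ell_0=\lceil16\ln(68n)\rceil$. A \emph{detour} of a leaf $y$ is a downward path that starts at a proper ancestor of $y$ with the edge that does not lead to $y$. A detour of length $\ell$ is \emph{misleading} if $\ell\ge\ell_0$ and $D_y$ has positive margin on more than $3\ell/4$ of its edges.

At every node, $D_y$ has positive margin on at most one outgoing edge. Along a uniformly random downward path of length $\ell$, the number of such edges is therefore dominated by a binomial variable with parameters $\ell$ and $1/2$. By Hoeffding's inequality, at most $2^\ell e^{-\ell/8}$ misleading detours of $y$ of length $\ell$ start at any given node.

\emph{Pruning.} Internal nodes whose depth is divisible by $12$ keep both outgoing edges. Every other internal node keeps one, chosen uniformly and independently. Let $\Gamma$ be the part that remains connected to the root. It has $2^{\lceil n/12\rceil}$ leaves, all at depth $n$. Call a leaf $y$ of $\Gamma$ \emph{good} if $\Gamma$ contains no misleading detour of $y$.

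Condition on the event $y\in\Gamma$, which involves only the choices at ancestors of $y$. A detour of $y$ of length $\ell$ can survive only if it starts at a depth divisible by $12$, and then it survives with probability $2^{-\ell+\lceil\ell/12\rceil}$. So $y$ fails to be good with probability at most
\[
n\sum_{\ell\ge\ell_0}2^{\lceil\ell/12\rceil}e^{-\ell/8}\le2n\sum_{\ell\ge\ell_0}e^{-\ell/16}\le34\,n\,e^{-\ell_0/16}\le\frac12 .
\]
We can thus fix $\Gamma$ so that its set $G$ of good leaves has size at least $2^{n/12-1}$. Let $\F=G$, let $\Z(D_y)=\{y\}$ for $y\in G$, and let $\Z(D)=G$ for all other $D\in\D$. The lower bound on $\RQC$ follows from Lemma~\ref{lem:count}.

\emph{The dimension.} Fix $D_0\in S^X$. From the root, follow edges of $\Gamma$ on which $D_0$ has margin greater than $\tau$ for as long as possible, and let $u$ be the node reached. For $i\ge0$ let $\phi^{(i)}$ be the query at the node $i$ levels above $u$, or the zero function if there is no such query. Let $H_n=\sum_{i=1}^n1/i$. The measure $\cQ$ outputs $\phi^{(i)}$ for a random $i$. With probability $1/2$ this $i$ is uniform in $\{0,\dots,\ell_0-1\}$, and otherwise it is drawn from $\{1,\dots,n\}$ with probabilities $1/(iH_n)$. Let $\cP$ be the point mass on $u$ if $u\in G$, and arbitrary otherwise.

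We need to $\tau$-separate $D_y$ from $D_0$ for each $y\in G\setminus\{u\}$. Let $\ell$ be the distance from $u$ to the lowest common ancestor of $u$ and $y$.

If $\ell=0$, the edge from $u$ towards $y$ belongs to $\Gamma$. On this edge $D_y$ has margin greater than $2\tau$ and $D_0$ has margin at most $\tau$, so $\phi^{(0)}$ separates them.

If $\ell\ge1$, the path from the common ancestor to $u$ is a detour of $y$ in $\Gamma$, and $D_0$ has margin greater than $\tau$ on all its edges. Each edge on which $D_y$ has non-positive margin therefore gives a separating query. The first edge is of this kind, so $\phi^{(\ell)}$ separates. If moreover $\ell\ge\ell_0$, then at least $\ell/4$ of the indices $1,\dots,\ell$ give separating queries, because $y$ is good.

Hence $\cQ$ separates with probability at least $1/(2\ell_0)$ when $\ell<\ell_0$, and at least $1/(8H_n)$ when $\ell\ge\ell_0$. This gives $\RSD(\Z,\tau,1)\le\max\{2\ell_0,8H_n\}$.
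\end{proof}

\subsection{The product is necessary}
We next show that the dimension and the overhead can multiply.

\begin{thm}\label{thm:product}
Let $\tau\in(0,1/16]$, and let $n\ge1$ and $d\ge2$ be integers. There is a search problem $\Z$ over a class $\D$ with $|\D|=d^n$ and $\KLR(\D)\le64\tau^2n$ such that, for both oracles, $\RSD(\Z,\tau,1)\le d+1$ and
\[
\RQC(\Z,\cO(t),1/2)\ge n\Big(\frac{d\,t^2}{12000\,\tau^2}-1\Big)\qquad\text{for all }t\in(0,\tau].
\]
\end{thm}

If $t/\tau$ is a constant and $d$ is large enough, the lower bound is $\Omega(dn)$. On the other hand $\KLR(\D)/\tau^2$, $\log|\D|/\log d$ and, by Lemma~\ref{lem:L}, $L(\D,t)$ are all $O(n)$. So for constant $\delta$, Theorem~\ref{thm:kl} (with $t=\tau/3$) and both bounds of Theorem~\ref{thm:main} are tight up to constant factors.

\begin{proof}
Take the complete $d$-ary tree of depth $n$, let $W$ be its set of non-root nodes, and let $X=\{-1,1\}^W$. Put $a=8\tau$. For a node $u$, let $D_u$ be the product distribution in which $x_w$ has mean $a$ if $w$ is on the path from the root to $u$ (including $u$), and mean $0$ otherwise. The class $\D$ consists of the $D_y$ for leaves $y$, and the task is to output $y$. Each biased coordinate contributes at most $a^2$ to the KL divergence from the uniform distribution, so $\KLR(\D)\le na^2$.

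\emph{The dimension.} Let $\phi_w=(1+x_w)/2$. Then $D_y\val{\phi_w}$ equals $g((1+a)/2)$ if $w$ is on the path to $y$, and $g(1/2)$ otherwise. For both oracles these values differ by more than $a/4=2\tau$. Given $D_0$, call $w$ \emph{high} if $D_0\val{\phi_w}$ is at least their midpoint. Descend from the root through high nodes until reaching a node $u$ with no high child.

If the path to $y$ avoids $u$, then $\phi_u$ $\tau$-separates $D_y$ from $D_0$. If it passes through a child $w$ of $u$, then $\phi_w$ does. The only remaining case is $y=u$, which is handled by taking $\cP$ to be the point mass on $u$ when $u$ is a leaf. The uniform measure on these at most $d+1$ queries shows that $\RSD(\Z,\tau,1)\le d+1$.

\emph{A query notices few nodes.} We apply the usual orthogonality argument \cite{BFJ94,Szo09} level by level. Fix a node $u$ and a query $\phi$. For a node $w$ that lies $j\ge1$ levels below $u$, let $w'$ be its parent and let $\rho_w=x_w\prod_i(1+ax_i)$, where $i$ ranges over the $j-1$ nodes strictly between $u$ and $w$. Then $D_w[\phi]-D_{w'}[\phi]=a\,D_u[\rho_w\phi]$. For fixed $j$ the functions $\rho_w$ are orthogonal in $L^2(D_u)$, since $x_w$ is unbiased under $D_u$ and appears in only one of them. Their squared norm is $(1+a^2)^{j-1}\le2^{j-1}$. Bessel's inequality and $\phi^2\le\phi$ give
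\[
\sum_{w\text{ at distance }j\text{ below }u}\big(D_w[\phi]-D_{w'}[\phi]\big)^2\le a^2\,2^{j-1}D_u[\phi].
\]
Call $w$ \emph{marked} for $(u,\phi)$ if $|D_w[\phi]-D_{w'}[\phi]|>2^{-j-1}t\sqrt{D_u[\phi]}$. With $B=2a^2/t^2\ge1$, at most $B\,8^j\le(8B)^j$ nodes at distance $j$ are marked. If $y$ is a leaf below $u$ and the path from $u$ to $y$ has no marked node, then summing along the path gives $|D_y[\phi]-D_u[\phi]|\le(t/2)\sqrt{D_u[\phi]}$. For both oracles this implies $|D_y\val\phi-D_u\val\phi|\le t$.

\emph{The oracle.} On input $D_y$ the oracle keeps a pointer $u$, initially at the root. Given $\phi$, it advances $u$ one step towards $y$ for as long as the path from $u$ to $y$ contains a node marked for the current pair $(u,\phi)$. It then answers $D_u\val\phi$. By the previous paragraph this answer is valid.

\emph{Counting the runs.} Fix the coins of an algorithm that asks $q$ queries. We describe its run on $D_y$ by a record from which a decoder can replay the run. The first part of the record lists how many times the pointer advances during each query. These $q$ numbers sum to at most $n$, which leaves $\binom{q+n}n$ possibilities.

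The second part is a list of hints. The decoder keeps the deepest node $z$ that it knows to be on the path to $y$, initially the root. If the pointer has to advance while $u\ne z$, the next node is known. If it has to advance while $u=z$, the next hint specifies a node on the path to $y$ that is marked for $(u,\phi)$, and this node becomes $z$. The decoder knows $u$ and $\phi$, so the hint consists of a distance $j$ and an index among at most $(8B)^j$ marked nodes.

The distances in the hints are positive and sum to at most $n$. There are $2^n$ such sequences, and each allows at most $(8B)^n$ choices of indices. The number of records is thus at most
\[
\binom{q+n}n(16B)^n\le\big(16eB(1+q/n)\big)^n .
\]
A record determines the output, which is correct for at most one of the $d^n$ leaves. Averaging over the coins, success probability $1/2$ requires $16eB(1+q/n)\ge d/2$. Since $32eB=4096e\,\tau^2/t^2\le12000\,\tau^2/t^2$, the bound follows.
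\end{proof}

\section{Applications}
\subsection{Recovery problems}
Call $\Z$ a \emph{recovery problem} if the sets $\Z(D)$ are pairwise disjoint. For such problems the overhead is itself a lower bound on the complexity, up to a factor $\log(2+1/\tau)$.

\begin{cor}\label{cor:recovery}
Let $\Z$ be a recovery problem with $|\D|\ge2$, let $\tau\le1$, and let $k=\max\{\RSD(\Z,\tau,3/5),\log|\D|\}$. Then
\[
\RQC(\Z,\cO(\tau),2/3)=\Omega\Big(\frac k{\log(2+1/\tau)}\Big)\qquad\text{and}\qquad\RQC(\Z,\cO(c\tau),2/3)=O\Big(\frac{k^2}{\log(k+1)}\Big).
\]
\end{cor}
\begin{proof}
The lower bound combines Lemma~\ref{lem:count} with the bound $\RQC(\Z,\cO(\tau),\beta)\ge(\beta-\alpha)\RSD(\Z,\tau,\alpha)$ of \cite{Fel17}. For the upper bound, \eqref{eq:main2} with $d=k$ and $\delta=1/10$ gives success probability $0.54$. A valid solution identifies the input, so a majority vote over a constant number of runs raises this to $2/3$.
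\end{proof}

For example, consider recovering a planted set of size $s$ among $n$ coordinates, as in the planted bi-clique problem \cite{FGR17}. The overhead is $O(s\log n)$ at every tolerance, whereas the overhead in \eqref{eq:old2} grows as $\tau^{-4}$.

\subsection{Verifiable search and PAC learning}
In a verifiable search problem \cite{Fel17}, each solution $f$ comes with a query $\phi_f$, and $\V_\theta(D)=\{f:D[\phi_f]\le\theta\}$. Its simplified dimension is the supremum of $\Rcvr(\D,D_0,\tau)$ over all $D_0\in S^X$ with $\V_\theta(D_0)=\emptyset$.

\begin{cor}\label{cor:verify}
Let $d\ge1$ bound the simplified dimension of $\V_\theta$, and define $\theta'$ by $g(\theta')=g(\theta)+\tau$. Then the bounds of Theorems~\ref{thm:kl} and~\ref{thm:main} hold for $\Z=\V_{\theta'}$, with this $d$ and $\alpha=1$.
\end{cor}
\begin{proof}
We check that $\RSD(\V_{\theta'},\tau,1)\le d$. If $\V_\theta(D_0)=\emptyset$, then $\Rcvr(\D,D_0,\tau)\le d$ by assumption. Otherwise let $\cP$ be the point mass on some $f\in\V_\theta(D_0)$. The single query $\phi_f$ $\tau$-separates from $D_0$ every $D$ with $f\notin\V_{\theta'}(D)$.
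\end{proof}

PAC learning is the case in which $\phi_f$ indicates a mistake of the hypothesis $f$. Since $\KLR(\D)\le\ln|X|$, error $(\sqrt\theta+\tau)^2$ can be reached with probability $1-\delta$ using $O(d\log|X|\ln(e/\delta)/\tau^2)$ queries to $\vSTAT(\tau/3)$. This power of $\tau$ is displayed for PAC learning in \cite[Sec.~7.1]{Fel17}, but the general argument for $\vSTAT$ given there yields $\tau^{-4}$. Corollary~\ref{cor:verify} supplies a proof of the smaller power.

\section{Conclusions}
For both oracles, a lower bound proved from a single reference distribution loses at most a factor of the order of the sequential fat-shattering dimension of the input class. On every class, some problem makes it lose nearly that much.

Several questions remain. The upper bound of Theorem~\ref{thm:main} and the lower bound of Theorem~\ref{thm:every} differ by logarithmic factors and by a constant in the scale. We have not optimized that constant, and we do not know whether Theorem~\ref{thm:main} holds with tolerance close to $\tau/2$. As in \cite{Fel17}, our algorithms are not computationally efficient. Finally, we do not give a simple parameter that determines the complexity of each individual problem up to a constant factor. Theorem~\ref{thm:product} shows that the randomized statistical dimension is not such a parameter.

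\end{document}
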